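# Consistency training for arbitrary data in a nearly linear number of steps

Claude

*Autonomous unpublished manuscript*

## Abstract

Consistency training builds a one-step generator from a sequence of least-squares regressions, without a pretrained diffusion model. The known bound on the number of regressions, of order $L_f^3d^{5/2}/\varepsilon$, assumes that the probability flow is $L_f$-Lipschitz. We remove this assumption by changing the space in which noise is added. After an explicit encoding that does not depend on the data distribution, the same algorithm reaches Wasserstein error $\varepsilon$, plus the regression error, in $\widetilde O(d/\varepsilon^2)$ steps for **every** distribution on the unit ball of $\mathbb R^d$. Conversely, **every** forward process, Gaussian or not and on any state space, needs $\widetilde\Omega(d/\varepsilon+1/\varepsilon^2)$ steps in the worst case. Hence neither exponent in the upper bound can be lowered. A second encoding uses $\widetilde O(d^3/\varepsilon^2)$ steps, and its regression functions can be approximated in polynomial time from the next-bit probabilities of the data.

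## 1 Introduction

A diffusion model produces each sample through many network evaluations. Consistency models (Song et al., 2023) replace these by one. They can be distilled from a diffusion model or trained from data alone. In the latter method, called consistency training, the prediction at each noise level is regressed onto the prediction at the preceding level.

Li, Huang and Wei (2024) formalized this method as a sequence of $T$ least-squares problems. They proved that $T=\widetilde O(L_f^3d^{5/2}/\varepsilon)$ suffices when all flow maps of the probability flow ODE are $L_f$-Lipschitz. They asked whether the dependence on $L_f$ and $d$ can be improved, and whether there are matching lower bounds. The Lipschitz assumption is a substantial restriction: even for data on two points, $L_f$ diverges as the smallest noise level tends to zero.

Other analyses rely on related hypotheses. Lyu et al. (2023) and Dou et al. (2024) assume Lipschitz consistency functions, and Spagnoletti et al. (2026) assume stability of the denoising maps. Chen et al. (2025) allow arbitrary bounded data, but assume a small consistency error along exact ODE trajectories. A learner without a teacher does not observe these trajectories, and its objective differs from the distillation objective (Issenhuth et al., 2024). These results leave open whether the regressions themselves can produce a good generator for arbitrary data, and how many are required.

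**An overview of our contributions.** We keep the training algorithm and treat the forward process as a design choice. Let $T^\star(d,\varepsilon)$ be the fewest steps for which some forward process, with exact regressions, gives Wasserstein error at most $\varepsilon$ for all distributions on the unit ball. For $\varepsilon$ below a universal constant, we prove

$$
\frac{d}{\varepsilon\log (2d)}+\frac1{\varepsilon^2}\;\lesssim\; T^\star(d,\varepsilon)\;\lesssim\;\frac{d}{\varepsilon^2}\log^9\frac d\varepsilon . \tag{1}
$$

Thus the step complexity is linear in $d$ at fixed accuracy and quadratic in $1/\varepsilon$ at fixed dimension, up to logarithms.

The upper bound uses ordinary isotropic Gaussian diffusion in an explicit latent space of polynomial dimension. Regression errors enter additively, and $d$ can be replaced by the metric entropy of the support. The lower bound covers every encoder, noise law and schedule. As in Li, Huang and Wei (2024), we count regressions and leave aside the cost of solving them.

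**Notation.** We write $\mathcal W_1$ for the Wasserstein distance of order one, $\mathsf{TV}$ for total variation, and $\|\cdot\|$ for the Euclidean norm. The unit ball of $\mathbb R^d$ is $\mathbb B$. The symbol $\lesssim$ hides universal constants, while $\widetilde O$ and $\widetilde\Omega$ also hide logarithms. For a vector $v$, set $\operatorname{osc}v=\max_jv_j-\min_jv_j$.

## 2 Preliminaries

### 2.1 Forward processes

Let $X_0\sim p$ take values in $\mathbb B$. A *forward process of length $T$* is a Markov kernel from $X_0$ to a path $(X_1,\dots,X_T)$ in standard Borel spaces. The kernel is chosen before $p$, and the law of $X_T$ given $X_0=x$ must be the same for all $x$. We call $X_T$ the *seed*. The path need not be Markov in $t$.

Our main example is latent diffusion (Rombach et al., 2022):

$$
X_t=\sqrt{\overline\alpha_t}\,\mathsf{Enc}(X_0)+\sqrt{1-\overline\alpha_t}\,Z,\qquad \overline\alpha_T=0. \tag{2}
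$$

Here $\mathsf{Enc}$ is a possibly randomized encoder. The same encoded vector and the same independent standard Gaussian $Z$ are used at all times.

### 2.2 Consistency training

Starting from $f_0(x)=x$, consistency training computes

$$
f_t\approx\arg\min_f\ \mathbb E\|f(X_t)-f_{t-1}(X_{t-1})\|^2,\qquad 1\le t\le T,
$$

and outputs $f_T(X_T)$. All functions take values in $\mathbb R^d$, so the first regression also learns the decoder. Define the total regression error by

$$
\varepsilon_{\mathsf{tr}}=\sum_{t=1}^T\mathbb E\big\|f_t(X_t)-\mathbb E[f_{t-1}(X_{t-1})\mid X_t]\big\|.
$$

This is the quantity controlled by the estimation and approximation errors in Assumption 2 of Li, Huang and Wei (2024). We write $\bar f_t$ for the functions obtained when every regression is exact.

**The resampling chain.** Draw a seed $\widehat X_T$. For $t=T,\dots,1$, draw $\widehat X_{t-1}$ from the conditional law of $X_{t-1}$ given $X_t=\widehat X_t$. By induction,

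$$
(\widehat X_{t-1},\widehat X_t)\overset{\mathsf d}=(X_{t-1},X_t),\qquad \bar f_t(y)=\mathbb E[\widehat X_0\mid \widehat X_t=y].
$$

A related interpretation of consistency training as temporal-difference learning appears in Wang et al. (2024).

Let $\widehat X_0'$ be the output of a second, conditionally independent run from the same seed.

**Lemma 1.**

(a) $\mathcal W_1(f_T(X_T),X_0)\le \mathbb E\|\widehat X_0-\widehat X_0'\|+\varepsilon_{\mathsf{tr}}$.

(b) Changing $p$ by $\tau$ in total variation changes the law of $(\widehat X_0,\widehat X'_0)$ by at most $4T\tau$.

The lemmas are proved in Appendix A. By part (a), it suffices to find a forward process whose seed nearly determines the output of the resampling chain.

## 3 A minimax theory for consistency training

### 3.1 Assumptions and setup

Fix $T\ge3$ and write $\ell=\log T$.

**Target data distribution.** The map $Q(x)=\lfloor T\sqrt d\,x\rfloor\in\mathbb Z^d$ partitions space into cells of diameter $1/T$. Let $\mu$ be the law of $Q(X_0)$. Our construction takes parameters $H\ge0$ and $V\ge1$, and applies whenever

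$$
\mathbb P\Big(H\le\log\frac1{\mu(Q(X_0))}\le H+V\Big)\ge1-T^{-2}. \tag{3}
$$

If the support meets at most $N$ cells, then (3) holds with $H=0$ and $V=\log(NT^2)$. Comparing volumes shows that $\mathbb B$ meets at most $(9T)^d$ cells. Hence the single choice

$$
H=0,\qquad V=(d+2)\log(9T) \tag{4}
$$

satisfies (3) for every distribution on $\mathbb B$.

**Encoder.** Set

$$
n=\lceil \exp(32\ell^3V^2)\rceil,\qquad d'=d+\lceil\log_2n\rceil,
$$

and choose a prime $q\in[d'T^5,2d'T^5]$. Give the data point the label $J=(Q(X_0),\omega)$, where the padding $\omega$ is independent and uniform on $\{0,\dots,n-1\}$.

For a label $j$, use its $d$ cell coordinates and the binary digits of its padding as the coefficients of a polynomial over $\mathbb F_q$. Let $e_j\in\mathbb R^{q^2}$ be the indicator of the graph of this polynomial, divided by $\sqrt q$. Distinct labels give distinct polynomials of degree less than $d'$. Therefore

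$$
\|e_j\|=1,\qquad 0\le\langle e_i,e_j\rangle\le T^{-5}\quad(i\ne j). \tag{5}
$$

Set $\mathsf{Enc}(X_0)=e_J$. This code is due to Kautz and Singleton (1964); see also DeVore (2007). We use only property (5). Under (4), the latent dimension and the encoding time are polynomial in $d$ and $T$.

**Learning rate schedule.** Put

$$
a=4\sqrt\ell,\qquad b=\sqrt{2(H+\log n)},\qquad K=T-2,\qquad \lambda_k=b-a+\frac{2ak}K .
$$

The *coded diffusion* is the process (2) with the above encoder and with $\overline\alpha_{T-1-k}=\lambda_k^2/(1+\lambda_k^2)$ for $0\le k\le K$.

### 3.2 Main results

**Theorem 1.** *For every $p$ on $\mathbb B$ satisfying (3), consistency training with the coded diffusion obeys*

$$
\mathcal W_1(f_T(X_T),X_0)\le C\log^4T\,\sqrt{\frac{V+\sqrt H}{T}}+\varepsilon_{\mathsf{tr}},
$$

*where $C$ is universal. In particular, the choice (4) gives error $O(\sqrt{d/T}\,\log^{9/2}T)+\varepsilon_{\mathsf{tr}}$ for every $p$ on $\mathbb B$.*

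For data in a ball of radius $R$, the first term is multiplied by $R$. If the support meets at most $N$ cells, then $\widetilde O((1+\log N)/\varepsilon^2)$ steps suffice. This requires knowing a bound on $N$, but not the location of the support.

The proof also gives a total variation guarantee for discrete data. For every $p$ on $\{\pm d^{-1/2}\}^d$, taking $H=0$ and $V=\log(2^dT^2)$ yields

$$
\mathsf{TV}\big(d^{-1/2}\operatorname{sign}\bar f_T(X_T),\,X_0\big)\lesssim\log^4T\,\sqrt{(d+\log T)/T}. \tag{6}
$$

The next result shows that no other forward process improves either exponent.

**Theorem 2.** *For every forward process of length $T$, there is a finitely supported $p$ on the unit sphere of $\mathbb R^d$ such that*

$$
\mathcal W_1(\bar f_T(X_T),X_0)\ge c\min\Big\{1,\ \frac1{\sqrt T}+\frac d{T\log(2d)}\Big\},
$$

*where $c>0$ is universal.*

Theorems 1 and 2 give (1). Theorem 2 also shows that the $1/T$ rate of Li, Huang and Wei (2024) cannot hold without a regularity assumption.

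We do not know how to evaluate the regression functions of the coded diffusion efficiently. The following process uses more steps, but its regression functions are tractable whenever the data has a tractable autoregressive description.

Write $Q(X_0)$ in binary as $\beta\in\{\pm1\}^m$, where $m=d\lceil\log_2(2T\sqrt d+2)\rceil$. Suppose $T\ge4m$, and put

$$
K'=\lfloor (T-1)/m\rfloor-1,\qquad h=\sqrt{2\log K'}/K'.
$$

The *bitwise diffusion* has coordinates $X_{t,i}=\sqrt{\overline\alpha_{t,i}}\,\beta_i+\sqrt{1-\overline\alpha_{t,i}}\,Z_i$, with $\overline\alpha_{T,i}=0$. As $t$ decreases, the coordinates are treated one at a time. For the current coordinate, $\sqrt{\overline\alpha_{t,i}/(1-\overline\alpha_{t,i})}$ takes the values $h,2h,\dots,K'h$, after which $\overline\alpha_{t,i}=1$. Any remaining times repeat the clean string.

**Theorem 3.** *For every $p$ on $\mathbb B$, consistency training with the bitwise diffusion obeys*

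$$
\mathcal W_1(f_T(X_T),X_0)\le C\,\frac{m^{3/2}\log T}{\sqrt T}+\varepsilon_{\mathsf{tr}}.
$$

*Given an oracle for $\mathbb P(\beta_i=1\mid\beta_1,\dots,\beta_{i-1})$, each $\bar f_t(y)$ can be estimated with root mean square error $\varepsilon+1/T$ using $O(T/\varepsilon^2)$ real-number operations and oracle calls.*

**Proof outline and related ideas.** With nearly orthogonal codewords, the resampling chain behaves like an urn in which drawing a label makes that label more likely. The padding makes all labels compete in the same short interval of noise levels, however unequal their probabilities. As a result, random fluctuations grow by at most roughly the exponential of the increase in the leading score. The winner is decided after a logarithmic increase, so two runs from one seed usually agree.

For the lower bound, we show that predictions can separate from the data at low cost only when some candidate has posterior probability away from both zero and one. A given noise level can have this property for only a few sizes of a random codebook.

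The urn picture draws on Rubin's exponential embedding (Davis, 1990) and on sampling by exponential races (Li and El Gamal, 2018). The abrupt identification of a codeword is the collapse transition studied by Biroli et al. (2024). Random codebooks, including codebooks of unknown size, also appear in score-query lower bounds; see arXiv:2612.31494 and the work discussed there. Sequential noising of coordinates is familiar from autoregressive diffusion (e.g. Huang et al., 2025).

## 4 Proof of Theorem 1

### 4.1 Preliminary properties

**Reductions.** Put $g=2ab/K$. Our parameters satisfy

$$
b\ge8\ell^{3/2}V,\qquad \frac1T\le g\lesssim\frac{\ell^2(V+\sqrt H)}T.
$$

We will prove

$$
\mathbb P\big(Q(\widehat X_0)\ne Q(\widehat X_0')\big)\lesssim\ell^3\sqrt g. \tag{7}
$$

Since cells have diameter $1/T$, the theorem then follows from Lemma 1(a).

We may assume $\ell^3\sqrt g\le c_0$ for a sufficiently small universal $c_0$. Then $T$ exceeds any fixed constant we need, and $b\le T$.

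By Lemma 1(b), conditioning $p$ on the event in (3) changes the left side of (7) by at most $4/T$. The conditioning multiplies the surviving cell probabilities by a factor in $[1,e]$. We may therefore assume that every label in the support of $J$ has probability

$$
p_j=\exp(-b^2/2-w_j),\qquad |w_j|\le V.
$$

All indices below range over this finite support.

**Scores.** Define

$$
u_j(y)=b\langle y,e_j\rangle-b^2-w_j+\log b,\qquad\theta_k=\lambda_k/b .
$$

By Bayes' rule, the posterior law of $J$ given $\lambda_ke_J+Z=y$ is $\pi^k(u(y))$, where

$$
\pi^k_j(v)\propto\exp\big(\theta_kv_j+(\theta_k-1)w_j\big),\qquad |\theta_k-1|\le\frac1{2V\ell}. \tag{8}
$$

After dividing $X_t$ by $\sqrt{1-\overline\alpha_t}$, the resampling chain with seed $Z$ becomes

$$
Y_0=Z+\lambda_0e_{I_*},\qquad Y_{k+1}=Y_k+\frac gb\,e_{I_k}\quad(0\le k<K).
$$

Here $I_*\sim(p_j)$ is independent of $Z$, and $I_k$ is drawn from $\pi^k(u(Y_k))$. Finally, the chain draws $\widehat J\sim\pi^K(u(Y_K))$ and outputs a sample from $p$ conditioned on the cell of $\widehat J$. Since the chain preserves the laws of consecutive pairs,

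$$
(Y_K,\widehat J)\overset{\mathsf d}=(\lambda_Ke_J+Z,\ J). \tag{9}
$$

The first estimate locates the largest initial score.

**Lemma 2.** *Let $G$ be standard Gaussian. For $|s|\le b/2$,*

$$
\tfrac19p_je^{-s}\le\mathbb P(u_j(G)>s)\le p_je^{-s}.
$$

*Moreover, $\mathbb P\big(\max_ju_j(G)\le-\log(27\ell)\big)\le2/T$.*

**The urn.** An *urn started at $v$* is a process with $U(0)=v$ that evolves as follows. At step $k<K$, it draws an index from $\pi^k(U(k))$ and adds $g$ to that coordinate.

**Lemma 3.** *Let $0\le s\le\ell$. Conditionally on $Z$, the resampling chain can be coupled with an urn started at $u(Z)$ so that, with overall probability at least $1-e^{1-s}-3/T$,*

$$
U_{\widehat J}(K)\ge s+1,\qquad U_j(K)\le s\quad\text{for all }j\ne\widehat J. \tag{10}
$$

The central estimate says that two urns stay close until the leading score has risen substantially. Set

$$
c_1=\frac1{20e^4},\qquad B=\log\frac{c_1}{\ell^2\sqrt g}.
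$$

Our reductions ensure $1\le B\le\ell/2$.

**Lemma 4.** *Let $U,U'$ be urns started at the same vector $v$. Let $\sigma$ be the first $k$ with $\max_jU_j(k)\ge\max_jv_j+B$, or $K$ if there is no such time. With probability at least $1-1/T$,*

$$
\|U(k)-U'(k)\|_\infty\le1/\ell\qquad\text{for all }k\le\sigma.
$$

### 4.2 Main analysis

Choose $s=B-\log(27\ell)-1$. For sufficiently small $c_0$, we have $0\le s\le\ell$. Also $e^{-s}\lesssim\ell^3\sqrt g$.

Given $Z$, take two independent copies $(\widehat J,U)$ and $(\widehat J',U')$ of the coupling in Lemma 3. Except with probability $2e^{1-s}+9/T$, the following all hold:

- Both copies satisfy (10).
- The urns satisfy the conclusion of Lemma 4.
- The initial scores satisfy $\max_ju_j(Z)>-\log(27\ell)$.

On this event, let $k^*$ be the first time that a coordinate of $U$ is at least $s+1$. This time exists by (10). Since $\max_ju_j(Z)+B>s+1$, we have $k^*\le\sigma$.

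Urn coordinates never decrease, so (10) shows that the coordinate in question is $\widehat J$. By Lemma 4,

$$
U'_{\widehat J}(K)\ge U'_{\widehat J}(k^*)\ge s+1-1/\ell>s.
$$

Applying (10) to the second copy forces $\widehat J'=\widehat J$. This proves (7) and Theorem 1. ∎

To obtain (6), note that distinct hypercube points lie in distinct cells. Given the seed, let $\rho$ be the largest probability of an output. If $\rho>1/2$, the rescaled signs of the conditional mean recover that output. In every case, they differ from $\widehat X_0$ with conditional probability at most

$$
2(1-\rho)\le2\,\mathbb P(\widehat X_0\ne\widehat X_0'\mid Z).
$$

Now apply (7).

## 5 Proof of Theorem 2

### 5.1 Preliminary properties

Let $p$ be supported on the unit sphere. Along the forward process, put

$$
F_t=\bar f_t(X_t),\qquad\Delta_t=F_{t-1}-F_t,\qquad\delta=1-\mathbb E\|F_T\|^2.
$$

We have $\|F_t\|\le1$ and $\mathbb E[\Delta_t\mid X_t]=0$. Orthogonality gives $\mathbb E\|\Delta_t\|^2=\mathbb E\|F_{t-1}\|^2-\mathbb E\|F_t\|^2$. Consequently,

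$$
\sum_{t=1}^T\mathbb E\|\Delta_t\|^2=\delta,\qquad 1-\mathbb E\|F_t\|^2\le\delta,\qquad\mathcal W_1(F_T,X_0)\ge1-\mathbb E\|F_T\|\ge\frac\delta2. \tag{11}
$$

It therefore suffices to bound $\delta$ from below.

When $p$ is uniform on a finite set $S$, define

$$
\pi_t(x)=\mathbb P(X_0=x\mid X_t),\qquad \Gamma(S)=\sum_{t=1}^T\mathbb E\max_{x\in S}\pi_t(x)\big(1-\pi_t(x)\big).
$$

**Lemma 5.** *Let $r\ge2$ be an integer, and let $\mathcal C\subset\mathbb B$ be finite with $|\mathcal C|\ge4^{r+1}$. For every forward process, some $S\subset\mathcal C$ with $|S|\ge2$ satisfies $\Gamma(S)\lesssim T(\log r)/r$.*

### 5.2 Main analysis

**Dependence on the accuracy.** Take $X_0$ uniform on two antipodal unit vectors, identified with $\pm1$. Let $\psi(z)=(3z-z^3)/2$. The seed is independent of $X_0$, so $\mathbb E[X_0\psi(F_T)]=0$, whereas $X_0\psi(F_0)=1$.

Taylor's theorem, Cauchy–Schwarz and (11) give

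$$
1\le\frac32\sum_{t=1}^T\mathbb E\big[(1-F_t^2)|\Delta_t|+\Delta_t^2\big]
\le\frac32\sqrt{T\delta}\sqrt\delta+\frac32\delta\le3\sqrt T\,\delta .
$$

Hence $\mathcal W_1(F_T,X_0)\ge1/(6\sqrt T)$. This also proves the theorem when $d$ is bounded by a universal constant.

**Dependence on the dimension.** Two independent uniform points of $\{\pm d^{-1/2}\}^d$ have inner product above $1/8$ with probability at most $e^{-d/128}$. A union bound gives a set $\mathcal C$ of $\lfloor e^{d/256}\rfloor$ unit vectors with pairwise inner products at most $1/8$. For large $d$, Lemma 5 supplies $S\subset\mathcal C$ with

$$
|S|\ge2,\qquad\Gamma(S)\lesssim T(\log d)/d.
$$

Let $p$ be uniform on $S$, and now take $\psi(z)=(4z-3)_+^2$. On $[-1,1]$, we have $0\le\psi\le1$ and $0\le\psi'\le8$, and $\psi'$ is $32$-Lipschitz.

Distinct $x,x'\in S$ satisfy $\|x+x'\|\le3/2$. Thus at most one $x\in S$ has $\langle F_t,x\rangle>3/4$. Independence of the seed gives $\mathbb E\psi(\langle F_T,X_0\rangle)\le1/2$, while $\psi(\langle F_0,X_0\rangle)=1$.

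Put $\xi_t=\psi'(\langle F_t,X_0\rangle)X_0$. Telescoping and Taylor's theorem yield

$$
\frac12\le\sum_{t=1}^T\mathbb E\langle\xi_t,\Delta_t\rangle+16\delta .
$$

Given $X_t$, the vector $\xi_t$ is a fixed vector of norm at most $8$ times the indicator that $X_0$ equals one particular point. Therefore

$$
\sum_{t=1}^T\mathbb E\big\|\xi_t-\mathbb E[\xi_t\mid X_t]\big\|^2\le64\,\Gamma(S).
$$

Since $\mathbb E[\Delta_t\mid X_t]=0$, we may center $\xi_t$ before applying Cauchy–Schwarz. This gives

$$
\frac12\le8\sqrt{\delta\,\Gamma(S)}+16\delta.
$$

Either $\delta\ge1/64$ or $\delta\,\Gamma(S)\ge1/1024$. Hence $\delta\gtrsim\min\{1,d/(T\log d)\}$. Choosing the worse of the two targets proves Theorem 2. ∎

## 6 Discussion

With a suitable fixed encoder, least-squares consistency training works for every bounded distribution in a number of steps nearly linear in the dimension. No forward process avoids this dependence.

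Several questions remain. The bounds in (1) determine each exponent, but leave the joint dependence between $d/\varepsilon+1/\varepsilon^2$ and $d/\varepsilon^2$. The latent dimension in Theorem 1 is a large polynomial, and we have not shown that a small network can achieve small $\varepsilon_{\mathsf{tr}}$ there. It would be valuable to combine the step count of Theorem 1 with the tractability of Theorem 3. Finally, Theorem 2 concerns the unmodified least-squares output and forward processes chosen before the target. Other losses, post-processing and learned encoders lie outside its scope.

## A Proof of auxiliary results

### A.1 Proof of Lemma 1

Conditional expectation is a contraction in $L^1$. Induction on $t$ therefore gives $\mathbb E\|f_T(X_T)-\bar f_T(X_T)\|\le\varepsilon_{\mathsf{tr}}$. Also $\widehat X_0\sim p$, and Jensen's inequality gives

$$
\mathbb E\|\bar f_T(\widehat X_T)-\widehat X_0\|\le\mathbb E\|\widehat X_0'-\widehat X_0\|.
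$$

This proves (a).

For (b), let $P_t,P_t'$ be the laws of $X_t$ under the two targets, and let $\kappa_t,\kappa_t'$ be their resampling kernels. Both the marginal laws and the pair laws differ by at most $\tau$. Hence

$$
\mathbb E_{y\sim P_t}\mathsf{TV}(\kappa_t(y),\kappa'_t(y))
\le\mathsf{TV}(P_t\otimes\kappa_t,P_t'\otimes\kappa_t')+\mathsf{TV}(P_t,P_t')\le2\tau.
$$

Use a common seed and couple the $2T$ transitions maximally. A union bound completes the proof. ∎

### A.2 Proof of Lemma 2

Put $z=s+w_j-\log b$, so that $|z|\le b$. The event $u_j(G)>s$ is the event $\langle G,e_j\rangle>x_j$, where $x_j=b+z/b\in[b-1,b+1]$. The standard normal density at $x_j$ is

$$
\varphi(x_j)=(2\pi)^{-1/2}\,b\,p_je^{-s}e^{-z^2/(2b^2)}.
$$

The Gaussian tail at $x>0$ lies between $\varphi(x)/(x+1/x)$ and $\varphi(x)/x$. Since $b/2\le x_j\le x_j+1/x_j\le2b$, the first claim follows.

For the second claim, take $s=-\log(27\ell)$ and $\eta=T^{-5}$. Slepian's inequality states that increasing the covariances of a centered Gaussian vector, with its variances fixed, cannot decrease the probability that all coordinates lie below prescribed thresholds. By (5),

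$$
\mathbb P\big(\max_ju_j(G)\le s\big)\le\mathbb P\big(\sqrt{1-\eta}\,G_j+\sqrt\eta\,G_0\le x_j\ \text{for all }j\big),
$$

where $G_0$ and the $G_j$ are independent standard normals.

If $G_0\ge-b$, the last event implies $G_j\le x_j+3b\sqrt\eta\le x_j+1/b$ for every $j$. Applying the first claim at $s+1$ bounds its probability by

$$
e^{-b^2/2}+\exp(-e^{-s-1}/9)\le2/T. \qquad ∎
$$

### A.3 Proof of Lemma 3

By Lemma 2 and the independence of $I_*$ and $Z$, we have

$$
\max_ju_j(Z)>-\log(27\ell),\qquad\langle Z,e_{I_*}\rangle\le a/2
$$

except with probability $2/T+T^{-2}$.

Couple the draws of the chain and the urn maximally at each step. Suppose that the displayed event holds, and that their first $k$ draws agree and avoid $I_*$. By (5) and $b\le T$,

$$
0\le u_j(Y_k)-U_j(k)\le b\lambda_kT^{-5}\le2T^{-3}\qquad(j\ne I_*), \tag{12}
$$

$$
U_{I_*}(k)\le u_{I_*}(Y_k)\le-ab/2+V+\log b+1\le-b. \tag{13}
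$$

In both processes, some other score exceeds $-\log(27\ell)$. By (8), each process therefore draws $I_*$ with probability at most $T^{-3}$. Conditioned on avoiding $I_*$, the ratio of their draw probabilities lies in $[e^{-4T^{-3}},e^{4T^{-3}}]$, by (12).

Thus the next draws agree and avoid $I_*$ except with probability $O(T^{-3})$. Relations (12) and (13) consequently hold at time $K$ except with probability $2/T+O(T^{-2})$.

By (9), $G=Y_K-\lambda_Ke_{\widehat J}$ is standard Gaussian and independent of $\widehat J$. Lemma 2 and a union bound give

$$
\max_ju_j(G)\le s-1,\qquad\langle G,e_{\widehat J}\rangle\ge-a/2
$$

except with probability $e^{1-s}+T^{-2}$.

On the intersection of these events, every $j\ne\widehat J$ satisfies

$$
U_j(K)\le u_j(Y_K)\le u_j(G)+1\le s.
$$

Also $u_{\widehat J}(Y_K)\ge ab/2-V\ge b$. Hence $\widehat J\ne I_*$ by (13), and $U_{\widehat J}(K)\ge b-1\ge s+1$ by (12). The total failure probability is at most $e^{1-s}+3/T$. ∎

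### A.4 Proof of Lemma 4

Write $U(k)=v+S(k)+M(k)$, where

$$
S(k)=g\sum_{i<k}\pi^i(U(i)).
$$

Each $M_j$ is a martingale with increments bounded by $g$. Its predictable quadratic variation is at most $gS_j$. Define $S',M'$ in the same way, and put $\nu=5\ell\sqrt g$.

**Step 1: fluctuations are uniformly small.** We use Freedman's inequality (Freedman, 1975) in the following form. For a martingale started at zero with increments bounded by $g$, the probability of reaching absolute value $x$ while its predictable quadratic variation is at most $y$ is at most

$$
2\exp\Big(-\frac{x^2}{2y+2gx/3}\Big).
$$

For $x=4\ell\sqrt g$ and $y=2g\ell$, this is at most $2T^{-3}$.

There are too many labels for a direct union bound. Call $j$ *active* from the first time that $U_j(k)>v_j$ or $S_j(k)\ge g$. At most $2K$ labels ever become active, because there are $K$ draws and $\sum_jS_j(K)=gK$. Up to and including its activation time, a label satisfies $|M_j|\le2g\le\ell\sqrt g$.

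Apply Freedman's inequality conditionally at each activation time, and sum over $j$. The activation probabilities sum to at most $2K$. Thus, except with probability $4KT^{-3}$,

$$
|M_j(k)|\le\nu\qquad\text{for all }j,k\text{ with }S_j(k)\le2\ell. \tag{14}
$$

The same statement holds for the second urn.

**Step 2: the leading score controls the total amplification.** Define

$$
\rho_k=\max_j\pi_j^k(U(k)),\qquad R(k)=g\sum_{i<k}\rho_i.
$$

Then $S_j(k)\le R(k)$ for every $j$.

Call the index with the largest current score the leader, breaking ties in a fixed order. By (8), the leader is drawn with probability between $e^{-1/\ell}\rho_k$ and $\rho_k$. Each such draw raises the maximum score by $g$. Applying Freedman's inequality to these draws shows that, except with probability $2T^{-3}$,

$$
\max_jU_j(k)-\max_jv_j\ge e^{-1/\ell}R(k)-\nu\qquad\text{whenever }R(k)\le2\ell.
$$

For $k\le\sigma$, the left side is at most $B+g$. Since $B\le\ell/2$, the condition $R(k)\le2\ell$ then implies $R(k)\le e^{1/\ell}(B+g+\nu)\le B+2$. The increments of $R$ are at most $g\le1$, so induction gives

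$$
R(k)\le B+2\qquad(k\le\sigma). \tag{15}
$$

**Step 3: comparing the urns.** Suppose $z=U(k)-U'(k)$ has $\operatorname{osc}z\le1/\ell$. For some $\bar z\in[\min z,\max z]$,

$$
\pi_j^k(U'(k))=\pi_j^k(U(k))\,e^{-\theta_k(z_j-\bar z)}.
$$

Every entry of $\pi^k(U(k))-\pi^k(U'(k))$ therefore lies between

$$
-\rho_k\theta_ke^{\theta_k/\ell}(\bar z-\min z)\qquad\text{and}\qquad\rho_k\theta_k(\max z-\bar z).
$$

It follows that

$$
\operatorname{osc}\big(\pi^k(U(k))-\pi^k(U'(k))\big)\le(1+2/\ell)\rho_k\operatorname{osc}z. \tag{16}
$$

Let $D=S-S'$. On the events from Steps 1 and 2, we claim that for all $k\le\sigma$,

$$
\operatorname{osc}(U(k)-U'(k))\le\operatorname{osc}D(k)+4\nu\le4\nu e^{(1+2/\ell)R(k)}\le1/\ell. \tag{17}
$$

The last inequality follows from (15), since $4\nu e^{B+4}=1/\ell$. The other two hold at $k=0$.

Suppose (17) holds at some $k<\sigma$. By (16),

$$
\operatorname{osc}D(k+1)+4\nu\le\big(1+(1+2/\ell)g\rho_k\big)\big(\operatorname{osc}D(k)+4\nu\big).
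$$

This proves the second inequality at $k+1$. The entries of $D(k+1)$ sum to zero, so $\|D(k+1)\|_\infty\le1/\ell$. All entries of $S(k+1)$ and $S'(k+1)$ are therefore at most $B+3\le2\ell$. Applying (14) to both urns gives the first inequality at $k+1$.

Finally, the entries of $U-U'$ sum to zero, so (17) bounds its supremum norm. The total failure probability is at most $(8K+2)T^{-3}\le1/T$. ∎

### A.5 Proof of Lemma 5

Draw $x_0,x_1,\dots$ independently and uniformly from $\mathcal C$. For $0\le k<r$, choose a uniform index from the list $(x_0,\dots,x_{2^k})$ and run the forward process from that point.

Fix $t$. Let $\pi_i$ be the posterior probability of index $i$ given the list and $X_t$, and put $\gamma_{t,k}=\mathbb E\max_i\pi_i(1-\pi_i)$. Then

$$
\gamma_{t,k}\le\frac1r+\mathbb E\sum_i\pi_i(1-\pi_i)\mathbf 1\{\pi_i\ge1/r\}
=\frac1r+\mathbb E\big[(1-\pi_{\rm true})\mathbf 1\{\pi_{\rm true}\ge1/r\}\big].
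$$

By symmetry, we may take the true index to be $0$. Let $\kappa(\cdot\mid x)$ be the density of $X_t$ given $X_0=x$, with respect to a common dominating measure for $x\in\mathcal C$. Then

$$
\pi_0=\frac1{1+A_k},\qquad A_k=\sum_{i=1}^{2^k}\frac{\kappa(X_t\mid x_i)}{\kappa(X_t\mid x_0)}.
$$

Given $(x_0,X_t)$, the summands are independent and identically distributed, and their law does not depend on $k$.

Set $\phi(z)=z/(1+z)^2$. For $0\le z\le z'$,

$$
\frac1{1+z}-\frac1{1+z+z'}=\frac{z'}{(1+z)(1+z+z')}\ge\frac12\max\{\phi(z),\phi(z')\}.
$$

Indeed, the middle expression increases in $z'$ and decreases in $z$, and it is at least $\phi/2$ on the diagonal.

For any $c>0$, the pair $(cA_k,\,c(A_{k+1}-A_k))$ is exchangeable. Symmetrizing the preceding inequality gives

$$
\mathbb E\frac1{1+cA_k}-\mathbb E\frac1{1+cA_{k+1}}\ge\frac14\mathbb E\phi(cA_k).
$$

Hence $\sum_k\mathbb E\phi(cA_k)\le4$.

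We have $z/(1+z)\le2\phi(z)$ on $[0,1]$ and $\phi\ge1/5$ on $[1,2]$. Therefore

$$
\frac z{1+z}\mathbf 1\{z\le r\}\le5\sum_{i=0}^{\lfloor\log_2r\rfloor}\phi(2^{-i}z).
$$

Combining these estimates yields $\sum_{k<r}\gamma_{t,k}\le21+20\log_2r$. After summing over $t$, some $k$ satisfies $\sum_t\gamma_{t,k}\lesssim T(\log r)/r$.

For this $k$, Markov's inequality shows that the corresponding sum conditional on the list is at most twice its mean with probability at least $1/2$. The list contains a repetition with probability at most $4^r/(2|\mathcal C|)\le1/8$. Some list of distinct points therefore satisfies the required bound. ∎

### A.6 Proof of Theorem 3

**One bit.** Let $\beta\in\{\pm1\}$ have mean $\tanh c$. A deterministic bit needs no argument. The resampling chain $Y_0,\dots,Y_{K'}$ satisfies

$$
(Y_{k-1},Y_k)\overset{\mathsf d}=\big((k-1)h\beta+Z,\ kh\beta+Z\big).
$$

It ends with a posterior draw $\widehat\beta$. Since $K'h=\sqrt{2\log K'}$, we have $\mathbb P(\widehat\beta\ne\operatorname{sign}Y_{K'})\le1/K'$.

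The reversed chain is also Markov. Given $Y_k,\dots,Y_{K'}$, the variable $Y_{k-1}$ equals $Y_k\pm h$ and has mean $\Psi_k(Y_k)$, where

$$
\Psi_k(y)=y-h\tanh(khy+c).
$$

Since $K'h^2<1$, each $\Psi_k$ is an increasing, $1$-Lipschitz bijection.

Define $\widetilde Y_{K'}=Y_{K'}$ and $\widetilde Y_{k-1}=\Psi_k(\widetilde Y_k)$, and put $D_k=Y_k-\widetilde Y_k$. Conditionally on $Y_k,\dots,Y_{K'}$, the variable $D_{k-1}$ has mean of absolute value at most $|D_k|$ and range of length $2h$. Hoeffding's lemma gives

$$
\mathbb E\cosh(sD_{k-1})\le e^{s^2h^2/2}\,\mathbb E\cosh(sD_k).
$$

Iterating and optimizing over $s$ shows that $\mathbb P(|D_0|>\zeta)\le2/K'$, where $\zeta=2\log K'/\sqrt{K'}$.

Let $z=\Psi_1\circ\cdots\circ\Psi_{K'}(0)$. Then $\operatorname{sign}Y_{K'}=\operatorname{sign}(\widetilde Y_0-z)$. Since $Y_0$ is standard normal, $\mathbb P(|Y_0-z|\le\zeta)\le\zeta$. Consequently,

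$$
\mathbb P\big(\widehat\beta\ne\operatorname{sign}(Y_0-z)\big)\le\zeta+3/K'.
$$

**All bits.** Conditionally on the bits already produced, the next phase is exactly this one-bit chain. Its starting coordinate is an independent standard normal, and $c$ is determined by the next-bit probability.

By a union bound, the output string equals a fixed function of the seed except with probability $m(\zeta+3/K')$. Two runs therefore end in different cells with at most twice this probability. Since $K'\ge T/(2m)$, Lemma 1(a) gives the stated Wasserstein bound.

Finally, simulating the output string from any state takes $O(T)$ operations and at most $m$ oracle calls. The center of its cell is within $1/T$ of $\widehat X_0$. Averaging these centers over $O(\varepsilon^{-2})$ independent runs estimates $\bar f_t(y)$ to the claimed accuracy. ∎
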